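# Compact Multicalibrated Prediction with Near-Optimal Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

A multicalibrated predictor is unbiased on each of its level sets, simultaneously over a family $\mathcal G$ of overlapping groups. We determine how many bits a data holder must send to specify such a predictor with error $\varepsilon$. Existing constructions use on the order of $\varepsilon^{-3}$ bits, which is also the optimal sample complexity, whereas the weaker property of multiaccuracy needs only about $\varepsilon^{-2}$ bits. We introduce *refine-or-balance multicalibration* (RB-MC), which describes a deterministic multicalibrated predictor for any distribution in $\tilde O(\varepsilon^{-2}\log|\mathcal G|)$ bits. The guarantee holds even when each level set is audited by its own group, and it does not depend on the size of the domain. A lower bound matches it up to factors polylogarithmic in $1/\varepsilon$. Multicalibration and multiaccuracy therefore have essentially the same description length.

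## 1 Introduction

Predictions that inform decisions should be reliable within subpopulations as well as on average. *Multicalibration* [11] requires calibration on every member of a prescribed family of groups. A predictor calibrated at one site must then be stored and sent to the devices that use it. Its size also matters in complexity theory, where multicalibration serves as a regularity lemma and the size of the predictor enters the resulting reductions [2].

The existence of small multicalibrated predictors was already established in [11]. That construction and its successors [6, 10] repeatedly correct the level sets of the current predictor. At best, this takes about $\varepsilon^{-2}$ corrections, each addressing about $\varepsilon^{-1}$ levels. *Multiaccuracy* [12, 16] does not condition on the prediction and needs only $\varepsilon^{-2}$ corrections of a single group each. The higher cost of multicalibration has motivated intermediate notions, including low-degree multicalibration [9] and calibrated multiaccuracy [7].

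For samples, the extra factor $1/\varepsilon$ is unavoidable: Collina et al. [3] proved that the sample complexity is $\tilde\Theta(\varepsilon^{-3})$ for polynomially many groups. For description length, to our knowledge, the exponent has remained undetermined between 2 and 3. We show that it is 2.

Our contributions are the following.

- We develop RB-MC, which splits the population into pieces and calibrates each piece at its own resolution. When a finer resolution would be expensive, it uses what it has learned about the labels to select a piece that is calibrated at the current resolution.
- We prove that RB-MC sends $O(\varepsilon^{-2}\log|\mathcal G|\log^{12}(2/\varepsilon))$ bits and yields a deterministic predictor (Theorem 5.1).
- We show that a randomized variant consults only $\tilde O(\varepsilon^{-2})$ groups in total (Corollary 5.1).
- We give a lower bound that matches the communication up to polylogarithmic factors in $1/\varepsilon$ (Theorem 5.2).

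## 2 Problem Setting

A sender and a receiver share a covariate space $\mathcal X$, a finite family $\mathcal G$ of at least two subsets of $\mathcal X$, and a tolerance $\varepsilon\in(0,1)$. Only the sender knows the distribution $P$ of $(X,Y)\in\mathcal X\times[0,1]$. For example, $P$ may be the empirical distribution of a dataset.

For a predictor $f:\mathcal X\to[0,1]$ with finite range, define

$$
\mathrm{MC}_P(f)=\sum_u\max_{G\in\mathcal G}\Big|\mathbb E\big[(Y-u)\mathbf 1\{f(X)=u,\ X\in G\}\big]\Big|. \tag{1}
$$

This is the *swap* multicalibration error [8]. Moving the maximum outside the sum gives the error based on expected calibration error (ECE) studied in [3]. That error is at most (1), and it is at least the multiaccuracy error $\max_G|\mathbb E[(Y-f(X))\mathbf 1_G(X)]|$. For a randomized predictor, the expectations include its randomness.

A *$B$-bit scheme* is a list of $2^B$ predictors, depending only on $\mathcal G$ and $\varepsilon$, such that for every $P$ some listed $f$ has $\mathrm{MC}_P(f)\le\varepsilon$. The sender transmits its index. We seek the smallest $B$.

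## 3 Preliminaries

**Atoms:** Points with the same membership vector $(\mathbf 1_G(x))_{G\in\mathcal G}$ form an *atom*. As in the federated calibration method of Wen, Simeone and Xing [17], we identify each point with its atom. Hence we may assume $|\mathcal X|\le2^{|\mathcal G|}$. Sending one value per atom is a valid scheme, but it can be exponentially long.

**Level-set boosting:** The standard construction keeps $f$ on the multiples of $1/q$ in $[0,1]$, where $q=\lceil1/\varepsilon\rceil$. If (1) exceeds $\varepsilon$, it takes the maximizing group at each level and shifts its predictions by $1/q$ in the direction of the bias, clipping to $[0,1]$. The squared loss falls by at least $2\varepsilon/q-1/q^2\ge\varepsilon/q$, so there are $O(\varepsilon^{-2})$ iterations.

**Communication overhead:** Each iteration names one group and one sign per level. For the ECE version, it names a single group but still one sign per level. Table 1 compares the totals.

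| Method | Error notion | Bits |
|---|---|---|
| Boosting [16] | Multiaccuracy | $O(\varepsilon^{-2}\log\lvert\mathcal G\rvert)$ |
| Level-set boosting | ECE multicalibration | $O(\varepsilon^{-3}+\varepsilon^{-2}\log\lvert\mathcal G\rvert)$ |
| Level-set boosting | Swap multicalibration | $O(\varepsilon^{-3}\log\lvert\mathcal G\rvert)$ |
| **RB-MC** | Swap multicalibration | $\tilde O(\varepsilon^{-2}\log\lvert\mathcal G\rvert)$ |
| Lower bound, $\lvert\mathcal G\rvert\ge\varepsilon^{-2}$ | All three | $\tilde\Omega(\varepsilon^{-2}\log\lvert\mathcal G\rvert)$ |

*Table 1: Worst-case message length. Tildes hide powers of $\log(1/\varepsilon)$ only.*

## 4 Refine-or-Balance Multicalibration (RB-MC)

At resolution $s$, a predictor has about $1/s$ levels. Removing a bias of size $s$ takes about $(s/\varepsilon)^2$ corrections, which cost $s/\varepsilon^2$ bits in all. RB-MC treats each such sequence of corrections as a single test. It fits the residual against these tests in about $1/s$ steps, so every resolution costs about $\varepsilon^{-2}$ bits.

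If the fitted residual is small on most of the population, RB-MC halves $s$. Otherwise, it uses the fitted residual to reweight the population until the existing levels are calibrated.

Let $L$ be the least positive integer with $800L2^{-L}\le\varepsilon$. For $j=0,\dots,L$, set

$$
\gamma=2^{-L},\qquad \lambda=18L,\qquad s_j=2^{-j},\qquad W_j=\lambda s_j,\qquad N_j=W_j/\gamma .
$$

Then $10\le L=O(\log(2/\varepsilon))$, $\ 1/\gamma\le1600L/\varepsilon$, and each $N_j$ is an integer.

Let $\mathcal H$ be a finite class of functions $\mathcal X\to\{-1,0,1\}$ that is closed under negation and contains $0$ and every $\mathbf 1_G$. It is specified in Section 4.2. Inside expectations, functions on $\mathcal X$ are evaluated at $X$.

### 4.1 Extracting a Calibrated Weighted Subpopulation

#### 4.1.1 Walks

An *anchor* at scale $j$ is a function $v:\mathcal X\to s_j\mathbb Z$ with $|v|\le4\lambda(1-s_j)$. A *$v$-auditor* is a function that agrees with some member of $\mathcal H$ on each level set of $v$. For weights $a:\mathcal X\to[0,1]$, define

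$$
V(a,v)=\max_{H\text{ a }v\text{-auditor}}\mathbb E[a(Y-v)H]
=\sum_u\max_{H\in\mathcal H}\big|\mathbb E[a(Y-u)H\mathbf 1\{v=u\}]\big| .
$$

Our first goal is a pair $(a,v)$ for which $V(a,v)$ is small and $\mathbb E a$ is not.

A *walk* for $v$ at scale $j$ is a sequence of $v$-auditors $H_1,\dots,H_{N_j^2}$. It defines

$$
\theta_0=0,\qquad \theta_t=\theta_{t-1}+N_j^{-1}H_t\,\mathbf 1\{|\theta_{t-1}|<1\}. \tag{2}
$$

Its *endpoint* $\theta=\theta_{N_j^2}$ takes values in $[-1,1]$. Its *variation* $Q=\sum_t(\theta_t-\theta_{t-1})^2$ takes values in $[0,1]$. Shorter sequences are padded with zeros.

An anchor has at most $9\lambda/s_j$ levels. A walk is therefore specified by at most

$$
n_j=9\lambda N_j^2/s_j=9\lambda^3s_j/\gamma^2 \tag{3}
$$

members of $\mathcal H$.

A *state* at scale $j$ is a pair $(A,v)$, where $A\subseteq\mathcal X$ and $v$ is an anchor. Its residual is $r=\mathbf 1_A(Y-v)$, so $|r|\le5\lambda$. The state is *regular* if

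$$
|\mathbb E[r\theta]|\le s_j\quad\text{for the endpoint }\theta\text{ of every walk for }v\text{ at scale }j. \tag{4}
$$

The state $(\mathcal X,0)$ is regular at scale 0.

#### 4.1.2 Refinement

Fix a state $(A,v)$ at scale $j<L$. We model its residual by $W_j\sinh z$, for a function $z:\mathcal X\to\mathbb R$. This is the link function of the EG$^\pm$ algorithm [13] and of hypentropy mirror descent [5].

Each $z$ determines

$$
D=\{x\in A:|z(x)|\ge1\},\qquad A'=A\setminus D,\qquad
h=\begin{cases}1/\sinh z&\text{on }D,\\0&\text{elsewhere.}\end{cases}
$$

It also determines a function $v'$, equal on $A'$ to $v+W_j\sinh z$ rounded to the nearest multiple of $s_{j+1}$ (ties upward), and zero elsewhere. On $A'$ we have $|v'-v|\le W_j\sinh1+s_j/4\le2\lambda s_j$. Thus $v'$ is an anchor at scale $j+1$.

Let $\mathcal T(z)$ consist of the following tests:

- $\pm\mathbf 1_{A'}\theta'$, where $\theta'$ is the endpoint of a walk for $v'$ at scale $j+1$;
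- $\pm h\theta^2$ and $\pm hQ$, where $\theta$ and $Q$ come from a walk for $v$ at scale $j$.

The tests depend on the current model, as in the supersimulators of Dwork and Tankala [4]. Starting from $z=0$, refinement performs the following loop:

$$
\text{while some }T\in\mathcal T(z)\text{ has }\mathbb E[T(r-W_j\sinh z)]>s_j/4,\quad\text{set }z\leftarrow z+\frac{T}{16\lambda}. \tag{5}
$$

If $P(D)\le1/(2L)$ at termination, we pass to the state $(A',v')$. Otherwise, we balance.

#### 4.1.3 Balancing

Balancing keeps the predictions $v$ and changes only the weights. This parallels the construction of a hard-core measure [1], on which no test predicts the label.

We build a walk for $v$ at scale $j$, one step at a time. Given $\theta_t$, set

$$
a_t=\mathbf 1_A\,\mathbf 1\{|\theta_t|<1\}\Big(\frac12-\frac{h\theta_t}{4}\Big). \tag{6}
$$

Since $|h|\le1$, these weights lie in $\{0\}\cup[1/4,3/4]$. If $V(a_t,v)\le\gamma$ or $t=N_j^2$, return $(a_t,v)$. Otherwise, choose an auditor $H_{t+1}$ that attains $V(a_t,v)$ and apply (2).

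### 4.2 The Deterministic Predictor

We turn weights into sets using almost independent hashing [15]. Let $k$ be the least even integer with $k\ge\log_2|\mathcal G|$, and put $\beta=\gamma/(50\lambda)$ and $\rho=(\beta/2)^k$.

**Lemma 4.1 (Hash family).** There is a list $\mathcal U$ of functions $\mathcal X\to[0,1]$, with $\log|\mathcal U|=O(L\log|\mathcal G|)$, that has the following property. For any $\ell\le k$ distinct points $x_i$ and intervals $I_i\subseteq[0,1]$, a uniformly chosen $U\in\mathcal U$ satisfies

$$
\Big|\Pr[U(x_i)\in I_i\text{ for all }i\le\ell]-\prod_{i\le\ell}|I_i|\Big|\le\rho .
$$

*Proof:* See Appendix A.

Let $\xi_U(x)=1$ if $U(x)<1/2$, and $\xi_U(x)=-1$ otherwise. We take

$$
\mathcal H=\{0\}\cup\{\pm\mathbf 1_G:G\in\mathcal G\}\cup\{\pm\xi_U:U\in\mathcal U\},
$$

so $\log|\mathcal H|=O(L\log|\mathcal G|)$. Auditing against the functions $\xi_U$ controls the rounding error even when some atoms are heavy.

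For $S\subseteq\mathcal X$, write

$$
\mathrm{err}_P(S,v)=\sum_u\max_{G\in\mathcal G}\big|\mathbb E[(Y-u)\mathbf 1\{X\in S\cap G,\ v=u\}]\big| .
$$

The rounding step chooses $U\in\mathcal U$ such that $S=\{x:U(x)<a(x)\}$ satisfies

$$
P(S)\ge\frac1{40L},\qquad \mathrm{err}_P(S,v)\le400L\gamma\,P(S). \tag{7}
$$

**Algorithm 1: RB-MC**

1. Set $R=\mathcal X$.
2. While $P(R)>\varepsilon/2$, perform the following steps with $P(\cdot\mid X\in R)$ in place of $P$.
   - (a) Start from $(\mathcal X,0)$ at scale 0. Refine and pass to the next scale for as long as $j<L$ and refinement ends with $P(D)\le1/(2L)$.
   - (b) If a refinement ends with $P(D)>1/(2L)$, obtain $(a,v)$ by balancing. If a state $(A,v)$ at scale $L$ is reached, set $a=\mathbf 1_A/2$.
   - (c) Choose $U$ satisfying (7). Define $\tilde f=v$ on $R\cap S$, and replace $R$ by $R\setminus S$.
3. Set $\tilde f=0$ on $R$. Output $f$, the clipping of $\tilde f$ to $[0,1]$.

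**Message:** The sender transmits the tests chosen in (5), the balancing walks, the indices of the hash functions, and the stopping decisions. Each test is indexed within a family determined by the earlier part of the message. The receiver can therefore rebuild $f$ without knowing $P$.

## 5 Guarantees of RB-MC

We first analyze the three operations, and then combine them.

### 5.1 Refinement, Balancing and Rounding

**Lemma 5.1 (Refinement).** From any state at scale $j<L$, the loop (5) ends after at most $640\lambda^2L/s_j$ updates. The resulting state $(A',v')$ is regular at scale $j+1$. Moreover, for every walk for $v$ at scale $j$,

$$
\big|\mathbb E[rhF]-W_j\mathbb E[\mathbf 1_DF]\big|\le s_j/4,\qquad F\in\{\theta^2,Q\}. \tag{8}
$$

*Proof:* See Appendix B.1.

**Lemma 5.2 (Balancing).** Suppose that $(A,v)$ is regular at scale $j$, that (8) holds, and that $P(D)>1/(2L)$. Then balancing returns weights with

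$$
V(a,v)\le\gamma,\qquad \mathbb E a\ge\frac1{16L}. \tag{9}
$$

*Proof:* See Appendix B.2.

**Lemma 5.3 (Rounding).** If $v$ is an anchor and $a:\mathcal X\to\{0\}\cup[1/4,3/4]$ satisfies (9), then some $U\in\mathcal U$ satisfies (7).

*Proof:* See Appendix B.3.

### 5.2 Communication Guarantees

**Theorem 5.1 (Upper bound).** For every $\mathcal G$, $\varepsilon$ and $P$, RB-MC produces a deterministic predictor with $\mathrm{MC}_P(f)\le\varepsilon$. Its message has at most

$$
C\,\frac{\log|\mathcal G|}{\varepsilon^2}\,\log^{12}\frac2\varepsilon
$$

bits, where $C$ is an absolute constant.

*Proof:* See Appendix B.4.

Level-set boosting for (1) may name order $\varepsilon^{-3}$ groups. Omitting the hashing from RB-MC improves this count as well.

**Corollary 5.1 (Few groups suffice).** For every $\mathcal G$, $\varepsilon$ and $P$, there is a randomized predictor with $\mathrm{MC}_P(f)\le\varepsilon$ whose output distribution at $x$ depends only on the membership of $x$ in a fixed subfamily of $O(\varepsilon^{-2}\log^{11}(2/\varepsilon))$ groups.

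Given exact expectations under $P$, this predictor can be found with $\exp(O(\log^2(2/\varepsilon)))$ calls to an oracle that returns the group with the largest absolute correlation with a given weighted residual.

*Proof:* See Appendix B.5.

**Theorem 5.2 (Lower bound).** Let $\varepsilon\le1/16$ and $g\ge\varepsilon^{-2}$. There is a family of at most $g$ groups for which every scheme needs

$$
B\ge c\,\frac{\log g}{\varepsilon^2\log(1/\varepsilon)}
$$

bits, where $c>0$ is an absolute constant. This holds even if predictors may be randomized and only multiaccuracy error $\varepsilon$ is required.

*Proof:* See Appendix C.

## 6 Conclusion

The worst-case description length of a multicalibrated predictor is $\tilde\Theta(\varepsilon^{-2}\log|\mathcal G|)$ when $|\mathcal G|\ge\varepsilon^{-2}$. Thus the factor $1/\varepsilon$ that separates multicalibration from multiaccuracy in sample complexity does not appear in the size of the predictor.

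We have not optimized the logarithmic factors, and we do not give a polynomial-time encoder. Our model also has a single sender. The communication needed when $P$ is divided among several clients is a separate question, to which Theorem 5.2 supplies a lower bound.

---

# Supplementary Material

## A Proof of Lemma 4.1

Draw $m$ functions whose values are all independent and uniform on $[0,1]$. Let $q=\lceil4k/\rho\rceil$. First consider intervals whose endpoints are multiples of $1/q$. Almost surely no sampled value is such a multiple, so it does not matter whether these intervals are open or closed.

There are at most $k(|\mathcal X|(q+1)^2)^k$ choices of points and grid intervals. By Hoeffding's inequality, each empirical frequency differs from its mean by more than $\rho/2$ with probability at most $2e^{-m\rho^2/2}$. Hence a list of size $m=O(\rho^{-2}k\log(|\mathcal X|q))$ is accurate to $\rho/2$ for all these choices.

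Any interval can be approximated from inside and from outside by grid intervals, with an error in length of at most $2/q$. This changes the product of the lengths by at most $2k/q\le\rho/2$, which proves the stated accuracy.

Finally, $\log(1/\rho)=O(kL)$ and $\log_2|\mathcal X|\le|\mathcal G|$. Therefore $\log m=O(L\log|\mathcal G|)$. ∎

## B Proofs for Section 5

In Appendices B.1 and B.2, we write $s,W,N$ for $s_j,W_j,N_j$.

### B.1 Proof of Lemma 5.1

**Step 1: A bounded potential.** Define

$$
\Phi(z)=\mathbb E[W(\cosh z-1)-rz],
$$

so $\Phi(0)=0$. Since $|r|\le5\lambda$ and $W=\lambda s$, the integrand is at least

$$
\lambda\Big(\frac s2e^{|z|}-s-5|z|\Big)\ge\lambda\Big(4-5\ln\frac{10}s\Big)\ge-5\lambda L .
$$

The first inequality minimizes over $|z|$ and uses $s\le1$. The second uses $s\ge2^{-L}$ and $L\ge10$.

**Step 2: Decrease per update.** Every $T\in\mathcal T(z)$ satisfies $|T|\le1$ and $|T|\cosh z\le2$. Indeed, $\cosh z\le\cosh1<2$ on $A'$, and $|h|\cosh z\le\coth1<2$ on $D$.

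Let $\eta=1/(16\lambda)$. For $|t|\le\eta$, we have $\cosh(z+t)\le e^\eta\cosh z\le2\cosh z$. Taylor's formula gives

$$
\begin{aligned}
\Phi(z+\eta T)-\Phi(z)
&\le-\eta\,\mathbb E[T(r-W\sinh z)]+\eta^2W\,\mathbb E[T^2\cosh z]\\
&\le-\frac{\eta s}4+2\eta^2W=-\frac{s}{128\lambda}.
\end{aligned}
$$

The potential does not depend on the test family. There are therefore at most $640\lambda^2L/s$ updates.

**Step 3: Consequences of termination.** The family $\mathcal T(z)$ is closed under negation. At termination,

$$
|\mathbb E[T(r-W\sinh z)]|\le s/4\qquad\text{for all }T\in\mathcal T(z).
$$

Taking $T=hF$ and using $h\sinh z=\mathbf 1_D$ gives (8).

On $A'$, we have $|v'-v-W\sinh z|\le s/4$. Taking $T=\mathbf 1_{A'}\theta'$ gives

$$
|\mathbb E[\mathbf 1_{A'}(Y-v')\theta']|\le s/4+s/4=s_{j+1}.
$$

Thus $(A',v')$ is regular. ∎

### B.2 Proof of Lemma 5.2

Let $\tau\le N^2$ be the number of steps taken. Let $\theta$ and $Q$ be the endpoint and variation of the resulting walk. In particular, $Q\le\tau/N^2$.

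**Step 1: A telescoping identity.** Put $\psi_t=\theta_t-h\theta_t^2/4$ and $d_t=\theta_{t+1}-\theta_t$. By (2) and (6), on $A$ we have

$$
\psi_{t+1}-\psi_t=d_t\Big(1-\frac{h\theta_t}2\Big)-\frac{hd_t^2}4
=\frac2Na_tH_{t+1}-\frac{hd_t^2}4 .
$$

Multiply by $r$, which vanishes outside $A$, sum over $t<\tau$, and take expectations. Every step has $V(a_t,v)>\gamma=W/N$, so

$$
\mathbb E[r\theta]-\frac14\mathbb E[rh\theta^2]+\frac14\mathbb E[rhQ]
=\frac2N\sum_{t<\tau}V(a_t,v)\ge\frac{2W\tau}{N^2}. \tag{10}
$$

**Step 2: Bounding the three terms.** Conditions (4) and (8) hold for every walk, including the one just constructed. They give

$$
\mathbb E[r\theta]\le s,\qquad
\mathbb E[rh\theta^2]\ge W\mathbb E[\mathbf 1_D\theta^2]-\frac s4,\qquad
\mathbb E[rhQ]\le\frac{W\tau}{N^2}+\frac s4 . \tag{11}
$$

Substituting into (10) and multiplying by $4/W$ yields

$$
\frac{7\tau}{N^2}+\mathbb E[\mathbf 1_D\theta^2]\le\frac{9s}{2W}=\frac1{4L}. \tag{12}
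$$

**Step 3: Calibration and mass.** By (12), $\tau<N^2$. The procedure therefore stopped because $V(a_\tau,v)\le\gamma$.

Inequality (12) also gives $P(D\cap\{|\theta|=1\})\le1/(4L)$. Hence $D\cap\{|\theta|<1\}$ has probability at least $1/(4L)$. On this set $a_\tau\ge1/4$, so $\mathbb E a_\tau\ge1/(16L)$. ∎

### B.3 Proof of Lemma 5.3

Write $\|\cdot\|_{k,\mathcal U}$ for the $L^k$ norm when $U$ is uniform on $\mathcal U$. Write $\|\cdot\|_k$ when the values $U(x)$ are independent and uniform on $[0,1]$.

**Claim 1.** Let $c:\mathcal X\to\mathbb R$. Suppose that each $\varphi_x:[0,1]\to[-1,1]$ is constant on each of two intervals partitioning $[0,1]$. Then $Z=\sum_xc(x)\varphi_x(U(x))$ satisfies

$$
\big|\|Z\|_{k,\mathcal U}-\|Z\|_k\big|\le\beta\|c\|_1 .
$$

*Proof.* Expand $Z^k$. Each product of the $\varphi_x$ involves at most $k$ distinct points. It is bounded by 1 in absolute value and is constant on each of at most $2^k$ boxes. By Lemma 4.1, its two expectations differ by at most $2^k\rho=\beta^k$. The $k$th moments of $Z$ thus differ by at most $(\beta\|c\|_1)^k$. Since $k$ is even, taking $k$th roots proves the claim. ∎

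**Step 1: One level and one group.** For a level $u$, define

$$
c_u(x)=\mathbb E[(Y-u)\mathbf 1\{X=x\}]\,\mathbf 1\{v(x)=u,\ a(x)>0\},\qquad
V_u=\max_{H\in\mathcal H}\Big|\sum_xa(x)c_u(x)H(x)\Big| .
$$

Then $\sum_uV_u\le\gamma$ and $\sum_u\|c_u\|_1\le5\lambda$. Let $b(x)=\mathbf 1\{U(x)<a(x)\}$ and

$$
Z_{u,G}=\sum_{x\in G}c_u(x)\big(b(x)-a(x)\big).
$$

We apply symmetrization and contraction [14] under the independent law. Let $b'$ be an independent copy of $b$, and let $\sigma_x$ be independent uniform signs. Then

$$
\|Z_{u,G}\|_k
\le\Big\|\sum_{x\in G}\sigma_xc_u(x)\big(b(x)-b'(x)\big)\Big\|_k
\le\Big\|\sum_x\sigma_xc_u(x)\Big\|_k
\le4\Big\|\sum_x\sigma_xa(x)c_u(x)\Big\|_k .
$$

The first inequality uses Jensen's inequality and the symmetry of $b(x)-b'(x)$. The other two hold because an even moment of a Rademacher sum is nondecreasing in the absolute value of each coefficient, and $a\ge1/4$ on the support of $c_u$.

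Apply Claim 1 to both ends of this chain. Since every $\xi_U$ belongs to $\mathcal H$, we obtain

$$
\|Z_{u,G}\|_{k,\mathcal U}
\le4\Big\|\sum_x\xi_U(x)a(x)c_u(x)\Big\|_{k,\mathcal U}+5\beta\|c_u\|_1
\le4V_u+5\beta\|c_u\|_1 .
$$

**Step 2: Summing over levels.** As $|\mathcal G|^{1/k}\le2$,

$$
\mathbb E_U\max_G|Z_{u,G}|\le\Big(\sum_G\mathbb E_UZ_{u,G}^k\Big)^{1/k}\le8V_u+10\beta\|c_u\|_1 .
$$

Level $u$ contributes at most $V_u+\max_G|Z_{u,G}|$ to $\mathrm{err}_P(S,v)$. Consequently,

$$
\mathbb E_U\,\mathrm{err}_P(S,v)\le9\gamma+50\beta\lambda=10\gamma .
$$

**Step 3: Choosing the hash function.** Lemma 4.1 gives $\mathbb E_UP(S)\ge\mathbb E a-\rho\ge1/(20L)$. Therefore

$$
\mathbb E_U\Big[P(S)-\frac{\mathrm{err}_P(S,v)}{400L\gamma}\Big]\ge\frac1{40L}.
$$

Some $U$ makes the bracket at least $1/(40L)$, and this $U$ satisfies both parts of (7). ∎

### B.4 Proof of Theorem 5.1

**Step 1: Each round succeeds.** By Lemma 5.1, every state visited is regular. If the round ends by balancing, Lemma 5.2 gives (9).

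Otherwise, the round reaches a regular state $(A,v)$ at scale $L$. Each of the $L$ refinements removed probability at most $1/(2L)$, so $A$ has probability at least $1/2$. Every $v$-auditor $H$ is the endpoint of a walk, namely the one that repeats $H$ exactly $N_L$ times. Thus (4) gives $V(\mathbf 1_A,v)\le\gamma$, and $a=\mathbf 1_A/2$ satisfies (9).

In both cases, Lemma 5.3 supplies $U$. Each round removes at least a fraction $1/(40L)$ of the remaining probability, so there are $O(L^2)$ rounds.

**Step 2: Calibration.** Let $R_i,S_i,v_i$ be the objects of round $i$. Multiplying (7), which holds under $P(\cdot\mid X\in R_i)$, by $P(R_i)$ gives

$$
\mathrm{err}_P(R_i\cap S_i,v_i)\le400L\gamma\,P(R_i\cap S_i).
$$

The sets $R_i\cap S_i$ are disjoint. The final remainder contributes at most its probability. By the triangle inequality within each level,

$$
\mathrm{MC}_P(\tilde f)\le400L\gamma+\varepsilon/2\le\varepsilon .
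$$

Clipping does not increase this error. For $u>1$, we have $0\le1-Y\le u-Y$, so replacing $u$ by 1 does not increase the absolute bias on any group. The case $u<0$ is symmetric. Merging levels that receive the same value again uses the triangle inequality.

**Step 3: Message length.** At scale $j$, each update is specified by a sign, one of three test types, and at most $n_j$ members of $\mathcal H$. By (3) and Lemma 5.1, the number of members named at that scale is at most

$$
\frac{640\lambda^2L}{s_j}\cdot\frac{9\lambda^3s_j}{\gamma^2}=O\Big(\frac{L^6}{\gamma^2}\Big).
$$

Balancing adds one walk per round, and rounding adds one hash index. Over $L$ scales and $O(L^2)$ rounds, the total is

$$
O(L^9/\gamma^2)=O(L^{11}/\varepsilon^2). \tag{13}
$$

Each name takes $O(L\log|\mathcal G|)$ bits. Signs, types and stopping decisions take $O(1)$ bits per update, walk or scale. This gives $O(L^{12}\varepsilon^{-2}\log|\mathcal G|)$ bits in all. ∎

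### B.5 Proof of Corollary 5.1

**Existence.** Take $\mathcal H=\{0\}\cup\{\pm\mathbf 1_G:G\in\mathcal G\}$. Lemmas 5.1 and 5.2 still apply. Set $m_0=1$. In round $i$, apply steps 2(a) and 2(b) of Algorithm 1 to the distribution proportional to $m_iP$, obtaining $(a_i,v_i)$. Predict $v_i(x)$ with probability $m_i(x)a_i(x)$, and set $m_{i+1}=m_i(1-a_i)$. Stop when $\mathbb E m_i\le\varepsilon/2$, assign the remaining probability to 0, and clip.

By (9), $\mathbb E m_i\le(1-1/(16L))^i$. There are thus $O(L^2)$ rounds, and the error is at most

$$
\sum_i\gamma\,\mathbb E m_i+\varepsilon/2\le16L\gamma+\varepsilon/2\le\varepsilon .
$$

Every function constructed depends on $x$ only through the groups named in the message. Their number is bounded by (13).

**Oracle calls.** Within a round, maintain functions $z_0,\dots,z_{L-1}$, initially zero. They determine a chain of states. A *pass* runs balancing at the first scale with $P(D)>1/(2L)$. If there is no such scale, it takes $a=\mathbf 1_A/2$ at scale $L$. The round ends if (9) holds.

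Suppose that a pass fails at scale $j<L$. By Appendix B.2, one of the inequalities (11) fails for its walk. Failure of the second or third exhibits a test that triggers (5) for $z_j$. Failure of the first is impossible for $j=0$. For $j\ge1$, it exhibits a test that triggers (5) for $z_{j-1}$, by Step 3 of Appendix B.1. Similarly, failure at scale $L$ exhibits an auditor that violates regularity, and hence a test for $z_{L-1}$.

Perform the indicated update, and reset the functions at all finer scales to zero. The vector that counts updates at each scale since its last reset increases lexicographically. By the potential argument of Lemma 5.1, each coordinate is at most $640\lambda^2L2^L$. There are therefore $\exp(O(L^2))$ passes per round. Each pass uses $2^{O(L)}$ oracle calls, one per level and balancing step. Only the retained updates enter the predictor, so (13) still holds. ∎

## C Proof of Theorem 5.2

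We use a standard counting argument with Walsh functions. Let $N$ be the largest power of two with $N\le1/(256\varepsilon^2)$, and put $d=\lfloor\log g/\log(2N)\rfloor\ge1$. Let $\chi_1,\dots,\chi_N:[N]\to\{-1,1\}$ be the Walsh basis, which is orthonormal under the uniform measure.

Take $\mathcal X=[d]\times[N]$. Consider all functions

$$
H(i,x)=\sigma_i\chi_{j_i}(x),\qquad \sigma_i\in\{-1,1\},\quad j_i\in[N].
$$

Let $\mathcal G$ consist of the sets $\{H=1\}$. It has $(2N)^d\le g$ members and is closed under complements.

For a labeling $y:\mathcal X\to\{0,1\}$, let $X$ be uniform and let $Y=y(X)$. Suppose that $f$ has multiaccuracy error at most $\varepsilon$. If $f$ is randomized, replace it by its mean, which has the same multiaccuracy error.

Put $e=y-f$ and $e_i=e(i,\cdot)$. Each $H$ is a difference of two group indicators, so $|\mathbb E[eH]|\le2\varepsilon$. Choosing $\sigma_i$ and $j_i$ separately in each block gives

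$$
\frac1d\sum_i\max_j|\langle e_i,\chi_j\rangle|\le2\varepsilon .
$$

By the Cauchy–Schwarz inequality and Parseval's identity,

$$
\mathbb E|e|\le\frac1d\sum_i\|e_i\|_2\le2\varepsilon\sqrt N\le\frac18 .
$$

Thresholding $f$ at $1/2$ therefore recovers $y$ on at least three quarters of the points. A fixed predictor can serve at most

$$
\sum_{\ell\le dN/4}\binom{dN}{\ell}\le2^{0.82\,dN}
$$

labelings. All $2^{dN}$ labelings must be served, so $B\ge0.18\,dN$. The theorem follows from $N\ge1/(512\varepsilon^2)$ and $d\ge\log g/(4\log(1/\varepsilon))$. ∎
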